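# Rigidity of Geometric Quantile Regression for Gaussian Mixtures and Bivariate Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the conditional geometric quantiles of a response in $\mathbb R^k$ can be written as a finite sum $\sum_j b_j(x)\beta_j(u)$, as linear, polynomial and spline quantile regression assume. We first treat the Gaussian mixtures that arise in dependent Dirichlet process regression. For these, such a formula holds on an open set of indices $u$ only if the covariate acts through a shift and a scalar scale factor. This is true for every basis and every $k$, including $k=1$. For a bivariate response and a model that is linear at all indices, we reach the same conclusion with no mixture assumption. A finite third moment at one interior covariate value is enough. The order three is sharp, and the plane is the only dimension in which a moment condition of this kind forces the conclusion.

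## 1. Introduction

Linear quantile regression, introduced by Koenker and Bassett (1978), lets the effect of a covariate change with the quantile level. For a scalar response the model is rich even when it is imposed at all levels. An average of two quantile functions is a quantile function, so any two distributions may be placed at the ends of a covariate interval. Yang and Tokdar (2017) parametrized such models over general convex covariate domains.

For a response in $\mathbb R^k$, Chaudhuri (1996) defined geometric quantiles, indexed by the points $u$ of the open unit ball $B$, and Chakraborty (2003) fitted linear regressions to them. Carlier et al. (2016) used optimal transport quantiles instead. Their linear model is as rich as the scalar one, because gradients of convex functions can be averaged. A geometric quantile function is also the gradient of a convex function, but not every such gradient is a geometric quantile function.

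Bhattacharya and Ghosal (2020) proposed a Bayesian method for conditional geometric quantiles. Given a location curve $\xi$, their quantiles are $\xi(x)+Q_\varepsilon(u)$, a formula that separates $x$ from $u$. The curve is then mixed through a dependent Dirichlet process. Their consistency theorem concerns true conditional distributions
$$P_{Y|x}=\int \mathrm N_k(\xi(x)+\eta,\sigma^2I_k)\,dG^\star(\xi)\,d\Lambda^\star(\eta,\sigma),\tag{1.1}$$
where $G^\star$ and $\Lambda^\star$ have compact support in the space of continuous curves and in $\mathbb R^k\times(0,\infty)$. Does any separated formula survive the mixing? That is, when is
$$Q_{Y|x}(u)=\sum_{j=1}^p b_j(x)\beta_j(u)\tag{1.2}$$
for some real functions $b_j$ and some $\mathbb R^k$-valued functions $\beta_j$? One solution is the location-scale model
$$Q_{Y|x}(u)=\xi(x)+s(x)Q_\varepsilon(u),\qquad s(x)\in[0,\infty),\tag{1.3}$$
in which the shape of the response does not depend on $x$.

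We prove that (1.3) is the only solution among Gaussian mixtures. We then drop the mixture assumption and study the linear model. In the plane, (1.3) is again the only solution, provided that one interior conditional distribution has tail $o(r^{-3})$. We construct other solutions when the tails are of order $r^{-3}$, and in every other dimension.

We know of no published treatment of this question in $\mathbb R^k$. The closest work concerns quantile averaging on the line (Genest, 1992; Zobel and Munk, 2026) and Wasserstein geodesics. Chen et al. (2019) observed in examples that geodesics between Gaussian mixtures leave that class, and Delon and Desolneux (2020) conjectured that they usually do. Our first theorem gives a precise form of this on the line.

We borrow three ideas from the theory of geometric quantiles. Koltchinskii (1997) developed their convex duality. Girard and Stupfler (2017) related extreme quantiles to the covariance matrix. Konen (2025) recovered a density from its geometric distribution function by an operator that is local only in odd dimensions.

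Section 2 collects background. Sections 3 and 4 state the rigidity theorems, and Section 5 states the constructions that show their limits. Examples are given in Section 6, and all proofs are in Section 7.

## 2. Overview on Geometric Quantiles

For $Y\sim P$ on $\mathbb R^k$, put
$$\psi_P(z)=\mathrm E(\|z-Y\|-\|Y\|),\qquad \psi_P^*(u)=\sup_z\{\langle u,z\rangle-\psi_P(z)\}.\tag{2.1}$$
The geometric quantile $Q_P(u)$ is a point at which the supremum is attained. The function $\psi_P^*$ is finite, convex and nonnegative on $B$. For almost every $u$ the quantile is unique and equals $\nabla\psi_P^*(u)$. Identities between quantile functions are understood almost everywhere, so discrete and collinear distributions are allowed.

The function $\psi_P$ determines $P$ (Koltchinskii, 1997), and hence so does $Q_P$. For $s\ge0$, the quantile function of $a+sY$ is $a+sQ_P$. The laws of $a+sY$, with $a\in\mathbb R^k$ and $s>0$, form the *type* of $P$.

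Suppose that $P$ has a $C^\infty$ density $f$, which is positive if $k=1$. Then $\psi_P$ is $C^\infty$. Its Hessian is $2f$ if $k=1$, and otherwise is
$$\int \frac1{\|z-y\|}\Big\{I_k-\frac{(z-y)(z-y)^T}{\|z-y\|^2}\Big\}f(y)\,dy .$$
This is positive definite, so $R_P=\nabla\psi_P$ is a diffeomorphism from $\mathbb R^k$ onto $B$ with inverse $Q_P$.

If $P$ has a finite mean $m_P$, we also use the centered functions
$$\varphi_P(z)=\mathrm E\|z-(Y-m_P)\|,\qquad w_P(u)=\sup_z\{\langle u,z\rangle-\varphi_P(z)\},\quad u\in\bar B.$$
The difference $\psi_P^*-w_P$ is affine, and $\nabla w_P=Q_P-m_P$. Passing from $Y$ to $a+sY$ multiplies $w_P$ by $s$. Since $\varphi_P$ is convex and 1-Lipschitz,
$$\varphi_P(z)=\max_{u\in\bar B}\{\langle u,z\rangle-w_P(u)\}.\tag{2.2}$$
Finally, rotation invariance and homogeneity give a constant $c_k>0$ such that
$$\|z\|=c_k\int_{\mathbb R^k}(1-\cos\langle\zeta,z\rangle)\|\zeta\|^{-k-1}d\zeta.\tag{2.3}$$

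## 3. Quantile Regression with Gaussian Mixtures

**Definition 1.** A *Gaussian mixture* is a distribution $\nu*\mathrm N_k(0,\sigma^2I_k)$, where $\sigma>0$ and $\nu$ is a distribution with finite mean.

Both $\nu$ and $\sigma$ may vary from one mixture to another. The class contains (1.1) and all finite mixtures of nonsingular normal distributions. Our first main result is the following.

**Theorem 1.** *Let $k\ge1$, let $U\subset B$ be open and nonempty, and let $\mathcal W$ be a finite-dimensional space of maps from $U$ to $\mathbb R^k$. Then the Gaussian mixtures $P$ with $Q_P|_U\in\mathcal W$ belong to at most countably many types.*

**Corollary 1.** *Let $P_{Y|x}$ be Gaussian mixtures that depend weakly continuously on $x$ in a connected set $\mathfrak X\subset\mathbb R^m$. If (1.2) holds for all $x\in\mathfrak X$ and all $u$ in a nonempty open set, then (1.3) holds on $\mathfrak X\times B$.*

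The corollary applies to every family (1.1). The functions $b_j$ are arbitrary, and the open set may be a small neighborhood of the median index $u=0$.

The proof continues the maps $Q_P\circ R_{P_0}$ to the complex domain, where their Jacobians cannot vanish. It needs two auxiliary results.

**Lemma 1.**

(i) *If $P$ has a finite mean, then $w_P$ is continuous and nonpositive on $\bar B$ and vanishes on the unit sphere.*

(ii) *If $P_1,\dots,P_n$ have finite means and $\sum c_iQ_{P_i}=0$, then $\sum c_iw_{P_i}=0$ and $\sum c_im_{P_i}=0$.*

(iii) *If $\psi_P^*$ is bounded on $B$, then $P$ has a finite mean.*

**Lemma 2.** *Let $\Omega\subset\mathbb C^k$ be the complement of the zero set of a nonzero entire function. In a finite-dimensional space of holomorphic functions on $\Omega$, the members without zeros fall into at most countably many proportionality classes.*

## 4. Linear Quantile Regression with a Bivariate Response

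In the plane, a tail condition can replace the mixture assumption.

**Theorem 2.** *Let $Y\sim P$ on $\mathbb R^2$ satisfy*
$$r^3P(\|Y\|>r)\to0\quad\text{as }r\to\infty.\tag{4.1}$$
*Suppose that $Q_P=Q_{P_1}+Q_{P_2}$ for some distributions $P_1,P_2$. Then $P_1$ and $P_2$ are the laws of $a+\lambda Y$ and $-a+(1-\lambda)Y$ for some $a\in\mathbb R^2$ and $\lambda\in[0,1]$.*

Condition (4.1) holds if $\mathrm E\|Y\|^3<\infty$. Nothing is assumed about $P_1$ and $P_2$.

**Corollary 2.** *Let $k=2$ and $Q_{Y|x}(u)=\alpha(u)+x\beta(u)$ on $\mathfrak X\times B$, where $\mathfrak X\subset\mathbb R$. Suppose that $P_{Y|x_0}$ satisfies (4.1) for one $x_0\in\mathfrak X$ with $\inf\mathfrak X<x_0<\sup\mathfrak X$. Then (1.3) holds with $\xi$ and $s$ affine and $\varepsilon\sim P_{Y|x_0}$.*

Thus, once $P_{Y|x_0}$ is given, the whole slope function $\beta$ has at most three free parameters.

The proof compares averaging quantile functions with mixing distributions. Convex duality shows that the gap between the two has one sign. An identity special to the plane bounds the integral of the gap by the tail of $P$, provided that the variances match. The next lemma lets us match them. Its first part is an integrated form of the expansion of Girard and Stupfler (2017), and we prove it in the generality that we need.

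**Lemma 3.** *Let $k\ge2$. For $P$ with finite mean and a unit vector $\omega$, put*
$$V_P(\omega)=\mathrm E\{\|Y-m_P\|^2-\langle\omega,Y-m_P\rangle^2\}\in[0,\infty].$$

(i) *We have*
$$\liminf_{\epsilon\downarrow0}\frac{-w_P((1-\epsilon)\omega)}{\sqrt{2\epsilon}}\ge\sqrt{V_P(\omega)}.$$
*If $P$ has a finite covariance matrix, the limit exists and equality holds.*

(ii) *If $P_1,\dots,P_n$ have finite, nonzero, pairwise nonproportional covariance matrices, then the functions $\sqrt{V_{P_i}}$ are linearly independent, and so are the $Q_{P_i}$.*

## 5. Linear Models Beyond Location and Scale

**Definition 2.** A map $\beta:B\to\mathbb R^k$ is an *admissible slope* at $P$ if, for all small $|x|$, the map $Q_P+x\beta$ is the geometric quantile function of a probability density $f_x$. The slope is *trivial* if $\beta=a+cQ_P$ for some $a\in\mathbb R^k$ and $c\in\mathbb R$.

**Theorem 3.** *Let $k\ge2$, let $P$ have a $C^\infty$ density $f$, and let $\gamma\in C_c^\infty(B)$ be nonzero.*

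(a) *If $k$ is odd and $f>0$ on $K=Q_P(\operatorname{supp}\gamma)$, then $\nabla\gamma$ is a nontrivial admissible slope, and $f_x=f$ outside $K$.*

(b) *If $k$ is even and $f(y)\ge c(1+\|y\|)^{-2k-1}$ for some $c>0$, then $\nabla\gamma$ is a nontrivial admissible slope, and $f/2\le f_x\le 3f/2$ for small $|x|$.*

(c) *If $k\ge4$ is even and $f(y)\propto(1+\|y\|^2)^{-k-1/2-N}$ for an integer $N\ge1$, then $P$ has a nontrivial admissible slope.*

Part (b) covers the bivariate $t$ distribution with three degrees of freedom. Hence convergence to zero in (4.1) cannot be weakened to boundedness, even if boundedness is required at every $x$.

A nontrivial admissible slope gives a nontrivial decomposition $Q_P=\frac12(Q_P+x\beta)+\frac12(Q_P-x\beta)$. In (a) the distribution $P$ may have compact support, and in (c) it has all moments of order below $k+1+2N$. For $k=1$, the uniform distribution on $[-1,1]$ has $Q_P(u)=u=(u-u^3/3)+u^3/3$. Therefore *a moment condition on $P$ implies the conclusion of Theorem 2 if and only if $k=2$.*

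The constructions require a density with a prescribed potential. Write $z^\dagger=z/\|z\|^2$ and $g^\circ(z)=\|z\|g(z^\dagger)$. Let $\mathcal G$ be the space of $g\in C^\infty(\mathbb R^k)$ for which $g^\circ$ extends smoothly to the origin. Convergence in $\mathcal G$ means $C^\infty$ convergence of $g$ and $g^\circ$ on compact sets. The next lemma combines the operator of Konen (2025) with the classical Kelvin transform (Landkof, 1972).

**Lemma 4.** *For $k\ge2$ there is a continuous linear map $L:\mathcal G\to C^\infty(\mathbb R^k)$ such that*
$$g(z)=\int\|z-y\|Lg(y)\,dy,\qquad \int Lg=g^\circ(0),\qquad Lg(y)=\|y\|^{-2k-1}L(g^\circ)(y^\dagger).\tag{5.1}$$
*If $g$ has compact support and $y\notin\operatorname{supp}g$, then*
$$Lg(y)=a_k\int\|y-z\|^{-2k-1}g(z)\,dz,\tag{5.2}$$
*where $a_k=0$ for odd $k$ and $(-1)^{k/2}a_k>0$ for even $k$.*

## 6. Illustrations

Let $G^\star$ in (1.1) give equal mass to the two lines $\pm x\omega$, where $\omega$ is a unit vector and $x\in[0,1]$, and let the error be standard normal. The conditional kurtosis of $\langle\omega,Y\rangle$ is $3-2x^4/(1+x^2)^2$, so all the conditional types differ. By Theorem 1, no formula (1.2) holds on any covariate interval and any open set of indices.

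Next let $Y=((1+x)\varepsilon_1,\varepsilon_2)$, $x\in[0,1]$, with errors of finite positive variance. Each coordinate follows a linear quantile model. The conditional covariance matrices are pairwise nonproportional, so by Lemma 3(ii) the geometric quantiles admit no formula (1.2) on $B$.

Bhattacharya and Ghosal (2020) simulate with bivariate gamma and bivariate Cauchy errors. These lie on opposite sides of our threshold. Every admissible slope at the gamma law is trivial, whereas every compactly supported smooth gradient is admissible at the Cauchy law. Their data example has a bounded response, namely systolic and diastolic blood pressure. By Corollary 2, a model linear in age at all indices would force the correlation, the variance ratio and both skewnesses to be the same at every age.

*Remark.* On the line, the Wasserstein geodesic from $P_0$ to $P_1$ has quantile function $(1-t)Q_{P_0}+tQ_{P_1}$. If the endpoints are Gaussian mixtures of different types, then all points of the geodesic have different types. By Theorem 1, at most countably many of them are Gaussian mixtures. This is the form of the conjecture of Delon and Desolneux (2020) mentioned in Section 1.

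*Remark.* Two questions remain open. We do not know whether "countably many" in Theorem 1 can be replaced by "finitely many". Also, Theorem 3(c) makes only one conditional distribution light-tailed. For even $k\ge4$, we do not know whether a nontrivial linear model can have a finite moment of order $k+1$ at every covariate value.

## 7. Proofs

**Proof of Lemma 1.** For (i), assume $m_P=0$. For $r\ge0$ and a unit vector $\omega$, put
$$d(r,\omega,y)=\|r\omega-y\|-r+\langle\omega,y\rangle .$$
Then $0\le d\le2\|y\|$, and $d\to0$ as $r\to\infty$. The function $e(z)=\varphi_P(z)-\|z\|$ satisfies $e(r\omega)=\mathrm E\,d(r,\omega,Y)$, so it is nonnegative and tends to zero along rays. Since
$$-w_P(u)=\inf_z\{e(z)+\|z\|-\langle u,z\rangle\},\tag{7.1}$$
we have $w_P\le0$ on $\bar B$, with equality on the sphere. Convexity gives continuity on $B$. Lower semicontinuity and $w_P\le0$ give continuity at the sphere.

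In (ii), the function $\sum c_iw_{P_i}$ is locally Lipschitz on $B$, with gradient $-\sum c_im_{P_i}$ almost everywhere. It is therefore affine. It vanishes on the sphere, so it and its gradient are zero.

In (iii), the bound $\psi_P^*\le C$ gives $\psi_P(z)\ge\|z\|-C$, that is, $\mathrm E(\|z\|+\|Y\|-\|z-Y\|)\le C$. The integrand is nonnegative. Fatou's lemma along $z=\pm r\omega$ gives $\mathrm E(\|Y\|\pm\langle\omega,Y\rangle)\le C$, and hence $\mathrm E\|Y\|\le C$. ∎

**Proof of Lemma 2.** We use the following big Picard theorem (Fujimoto, 1972; see also Green, 1977, and Kobayashi, 1998).

> A holomorphic map from a punctured disc to complex projective space $\mathbb P^N$ that omits $2N+1$ hyperplanes in general position extends holomorphically across the puncture, as a map into $\mathbb P^N$.

Suppose that the space contains an uncountable set $\mathcal F$ of pairwise nonproportional functions without zeros. Let $\mathcal U$ be a complex subspace of least dimension that contains uncountably many of them, and discard the others. Then $\dim\mathcal U=N+1\ge2$, and each proper subspace contains only countably many members of $\mathcal F$. Consequently, every uncountable subset of $\mathcal F$ contains $2N+1$ functions of which any $N+1$ are linearly independent. Indeed, they can be chosen successively, avoiding finitely many proper subspaces at each step.

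Choose two points of $\Omega$ at which the ratio of two members of $\mathcal F$ takes different values. Let $\ell$ be the complex line through them. The set $\ell\setminus\Omega$ is closed and discrete, hence countable. Evaluation at a point defines a nonconstant holomorphic map $\Phi:\ell\cap\Omega\to\mathbb P(\mathcal U^*)\cong\mathbb P^N$. For each $F\in\mathcal F$, this map omits the hyperplane $\Pi_F$ of functionals that vanish at $F$. By the Picard theorem, $\Phi$ extends to $\ell$.

A point of $\mathbb P(\mathcal U^*)$ lies on only countably many $\Pi_F$, because its kernel is a proper subspace. So the extended map still omits uncountably many $\Pi_F$, and it extends across infinity as well. The resulting map of the Riemann sphere still omits some $\Pi_F$. It therefore takes values in a copy of $\mathbb C^N$ and is constant, a contradiction. ∎

**Proof of Theorem 1.**

*Step 1: entire extension.* Let $P$ be a Gaussian mixture, and put $C(\zeta)=\mathrm E\cos\langle\zeta,Y\rangle$ and $S(\zeta)=\mathrm E\sin\langle\zeta,Y\rangle$. By (2.3),
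$$\psi_P(z)=c_k\int\{(1-\cos\langle\zeta,z\rangle)C(\zeta)-\sin\langle\zeta,z\rangle\, S(\zeta)\}\|\zeta\|^{-k-1}d\zeta .$$
Both $|C|$ and $|S|$ are at most $e^{-\sigma^2\|\zeta\|^2/2}$, and $|S(\zeta)|\le\|\zeta\|\,\mathrm E\|Y\|$. The integral therefore converges locally uniformly for $z\in\mathbb C^k$. Hence $R_P$ is an entire map, and $Q_P$ is real analytic on $B$.

*Step 2: a reduction.* Suppose that $Q_P|_U\in\mathcal W$ for all $P$ in an uncountable family $\mathcal E$ of Gaussian mixtures of distinct types. By analyticity, linear relations on $U$ persist on $B$. So the $Q_P$ span a finite-dimensional space of analytic maps on $B$. Let $\mathcal W_0$ be a subspace of least dimension that contains uncountably many of them, and discard the rest of $\mathcal E$. Every uncountable subfamily then spans $\mathcal W_0$.

The entire maps of $\mathbb C^k$ form a separable metric space under locally uniform convergence. Hence there is $P_0\in\mathcal E$ such that every neighborhood of $R_0=R_{P_0}$ contains $R_P$ for uncountably many $P\in\mathcal E$. Put $H=DR_0$ and $\Omega=\{z\in\mathbb C^k:\det H(z)\ne0\}$. The set $\Omega$ is connected and contains $\mathbb R^k$.

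*Step 3: for each $\beta\in\mathcal W_0$, the map $\beta\circ R_0$ extends holomorphically from $\mathbb R^k$ to $\Omega$.* Let $\Omega_1\ni0$ be open and connected, with compact closure in $\Omega$. Choose $r>0$ so that $\|I_k-H(z)^{-1}H(y)\|\le1/4$ whenever $z\in\Omega_1$ and $\|y-z\|\le r$. Consider
$$\Theta_z(y)=y-H(z)^{-1}\{R_P(y)-R_0(z)\}.$$
If $R_P$ is close enough to $R_0$, then for all $z\in\Omega_1$ we have $\|\Theta_z(z)-z\|\le r/2$, and $\|D\Theta_z\|\le1/2$ on the closed ball of radius $r$ about $z$. So $\Theta_z$ is a contraction of that ball.

The iterates starting at $z$ converge uniformly on $\Omega_1$ to a holomorphic solution $T$ of $R_P\circ T=R_0$. For real $z$ the iterates are real, so $T(z)=Q_P(R_0(z))$.

This applies to uncountably many $P$, whose quantile functions span $\mathcal W_0$. By linearity, every $\beta\circ R_0$ extends to $\Omega_1$. Now exhaust $\Omega$ by an increasing sequence of such sets. The extensions agree on a real neighborhood of $0$, so they are consistent by the identity theorem.

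*Step 4: Jacobians.* For every $P\in\mathcal E$, the map $T_P=Q_P\circ R_0$ is now holomorphic on $\Omega$. As $R_P$ is entire, the identity $R_P\circ T_P=R_0$ extends from $\mathbb R^k$ to $\Omega$. Differentiation gives
$$\det DR_P(T_P(z))\,\det DT_P(z)=\det H(z)\neq0,\qquad z\in\Omega .$$
Thus $\det DT_P$ has no zeros. It is a polynomial in the coordinates of $Q_P$ in a basis of $\mathcal W_0$, with fixed holomorphic coefficients. So all these determinants lie in one finite-dimensional space. By Lemma 2, they are proportional for two distinct $P,P'\in\mathcal E$. Restricting to real points, we obtain $s>0$ with $\det DQ_P=s^k\det DQ_{P'}$ on $B$.

*Step 5: comparison.* We apply the usual comparison argument for the Monge–Ampère equation. The functions $w=w_P$ and $w'=sw_{P'}$ have positive definite Hessians with equal determinants. By Lemma 1, both are continuous on $\bar B$ and vanish on the sphere.

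If $w>w'$ somewhere, then $w-\theta w'$ has a positive interior maximum for some $\theta\in(0,1)$. At that point $D^2w\le\theta D^2w'$, so $\det D^2w\le\theta^k\det D^2w'$, which is impossible. By symmetry, $w=w'$. Hence $Q_P-sQ_{P'}$ is constant, and $P$ and $P'$ have the same type. This contradicts the choice of $\mathcal E$. ∎

**Proof of Corollary 1.** Let $U$ be the open set. Weak continuity makes $\psi_{P_{Y|x}}(z)$ continuous in $x$. Unique minimizers of pointwise convergent finite convex functions converge, so $Q_{Y|x}(u)$ is continuous in $x$. Fix distinct $u_0,u_1\in U$. For each $u\in B$, the vector
$$\frac{Q_{Y|x}(u)-Q_{Y|x}(u_0)}{\|Q_{Y|x}(u_1)-Q_{Y|x}(u_0)\|}$$
is continuous in $x$ and depends only on the type of $P_{Y|x}$. By Theorem 1 it takes countably many values. Since $\mathfrak X$ is connected, it is constant in $x$, which gives (1.3). ∎

**Proof of Lemma 3.** For (i), assume $m_P=0$ and use $d$ and $e$ from the proof of Lemma 1. For $r>\|y\|$,
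$$d(r,\omega,y)=\frac{\|y\|^2-\langle\omega,y\rangle^2}{\|r\omega-y\|+r-\langle\omega,y\rangle}.$$
Hence $r\,d(r,\omega',y)\to\frac12(\|y\|^2-\langle\omega,y\rangle^2)$ as $r\to\infty$ and $\omega'\to\omega$. Also $rd\le4\|y\|^2$. This follows from the display if $\|y\|\le r/2$, and from $d\le2\|y\|$ otherwise.

If the covariance is finite, dominated convergence gives
$$r\,e(r\omega)\to V_P(\omega)/2.\tag{7.2}$$
Taking $z=t\omega/\sqrt\epsilon$ in (7.1) shows that the upper limit of $-w_P((1-\epsilon)\omega)/\sqrt\epsilon$ is at most $V_P(\omega)/(2t)+t$. The infimum over $t>0$ is $\sqrt{2V_P(\omega)}$.

For the lower bound we may assume $V_P(\omega)>0$. Let $z_\epsilon$ attain the infimum in (7.1) at $u=(1-\epsilon)\omega$. By Lemma 1(i), both $e(z_\epsilon)$ and $\|z_\epsilon\|-(1-\epsilon)\langle\omega,z_\epsilon\rangle$ tend to zero. A finite limit point of $z_\epsilon$ would be a point $r\omega$ with $e(r\omega)=0$. That would force $Y\in\mathbb R\omega$ almost surely, contrary to $V_P(\omega)>0$. So $\|z_\epsilon\|\to\infty$ and $z_\epsilon/\|z_\epsilon\|\to\omega$. Now
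$$-w_P((1-\epsilon)\omega)\ge e(z_\epsilon)+\epsilon\|z_\epsilon\|\ge2\sqrt{\epsilon\|z_\epsilon\|e(z_\epsilon)},$$
and Fatou's lemma gives $\liminf\|z_\epsilon\|e(z_\epsilon)\ge V_P(\omega)/2$. This proves (i).

For (ii), extend $V_i=V_{P_i}$ to the quadratic form with matrix $(\operatorname{tr}\Sigma_i)I_k-\Sigma_i$, where $\Sigma_i$ is the covariance matrix. For $k\ge2$ this matrix is an injective linear function of $\Sigma_i$. So the $V_i$ are nonzero, nonnegative and pairwise nonproportional.

Choose $b$ with all $V_i(b)>0$, and then $a$ so that the numbers $V_i(a)/V_i(b)$ are distinct. For real $t$ we have $\sqrt{V_i(a+tb)}=\sqrt{V_i(b)}\,|t-t_i|$, where the complex numbers $t_i$ have distinct moduli. The functions with $t_i$ real have corners at distinct points, so they cannot occur in a linear relation. The others have Taylor series at $0$ with distinct finite radii of convergence $|t_i|$, so they are linearly independent.

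Finally, by Lemma 1(ii) and part (i), any linear relation among the $Q_{P_i}$ passes to the $\sqrt{V_i}$. ∎

**Proof of Theorem 2.** The result is immediate if $P_1$ or $P_2$ is a point mass, so assume that neither is.

*Step 1: standardization.* By (4.1), $P$ has a finite covariance matrix, and $\psi_P^*$ is bounded on $B$ by Lemma 1(i). The sum $\psi_{P_1}^*+\psi_{P_2}^*$ differs from $\psi_P^*$ by a constant. Both terms are nonnegative, so both are bounded. By Lemma 1, the $P_i$ have finite means, and
$$m_P=m_{P_1}+m_{P_2},\qquad w_P=w_{P_1}+w_{P_2}.$$
Hence $0\le-w_{P_i}\le-w_P$, and Lemma 3(i) gives $V_{P_i}\le V_P<\infty$. Using two orthogonal directions, we see that the $P_i$ have finite covariance matrices. A second application of Lemma 3(i) gives
$$\sqrt{V_P}=\sqrt{V_{P_1}}+\sqrt{V_{P_2}}.$$
By Lemma 3(ii), the three covariance matrices are proportional. If their traces are $s^2,s_1^2,s_2^2$, the last display then gives $s=s_1+s_2$.

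Replace each of the three laws by the law of its type with mean zero and $\mathrm E\|Y\|^2=1$, keeping the same names. Condition (4.1) is preserved. With $\lambda_i=s_i/s$ we now have
$$w_P=\lambda_1w_{P_1}+\lambda_2w_{P_2},\qquad\lambda_1+\lambda_2=1.\tag{7.3}$$
It suffices to show that the standardized laws coincide. By (2.2) and (7.3),
$$\Gamma=\lambda_1\varphi_{P_1}+\lambda_2\varphi_{P_2}-\varphi_P\ge0 .$$

*Step 2: the gap $\Gamma$ vanishes.* Let $Z$ be the projection onto $\mathbb R^2$ of a uniform point on the unit sphere of $\mathbb R^3$. Its density on the unit disc is $(2\pi)^{-1}(1-\|z\|^2)^{-1/2}\ge(2\pi)^{-1}$. By Archimedes' theorem, $\langle\omega,Z\rangle$ is uniform on $[-1,1]$ for every unit vector $\omega$. Thus, for $\rho>0$ and real $t$,
$$\mathrm E|\rho\langle\omega,Z\rangle-t|=\frac{\rho^2+t^2-(|t|-\rho)_+^2}{2\rho}.$$
Let $W$ be uniform on the unit circle, independent of everything else. Then $\|z\|=\frac\pi2\mathrm E|\langle W,z\rangle|$. For any standardized law $F$ and $Y\sim F$, we therefore have
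$$\mathrm E\varphi_F(\rho Z)=\frac{\pi}{4\rho}\Big\{\rho^2+\frac12-\tau_F(\rho)\Big\},\qquad \tau_F(\rho)=\mathrm E(|\langle W,Y\rangle|-\rho)_+^2\ge0 .$$
The first two terms cancel in $\mathrm E\,\Gamma(\rho Z)$. Since $\Gamma\ge0$,
$$\int_{\|z\|<\rho}\Gamma(z)\,dz\le2\pi\rho^2\,\mathrm E\,\Gamma(\rho Z)=\frac{\pi^2\rho}2\{\tau_P-\lambda_1\tau_{P_1}-\lambda_2\tau_{P_2}\}(\rho)\le\frac{\pi^2\rho}{2}\tau_P(\rho).$$
By (4.1),
$$\tau_P(\rho)\le2\int_\rho^\infty(r-\rho)P(\|Y\|>r)\,dr=o(1/\rho).$$
Letting $\rho\to\infty$ shows that the continuous nonnegative function $\Gamma$ is identically zero.

*Step 3: conclusion.* Given $z$, let $u$ attain the maximum in (2.2) for $P$. By (7.3) and $\Gamma(z)=0$, the same $u$ attains it for $P_1$ and $P_2$. So $\varphi_P$, $\varphi_{P_1}$ and $\varphi_{P_2}$ have a common subgradient at every point. Their gradients agree almost everywhere, and so they differ by constants. Hence $\psi_P=\psi_{P_1}=\psi_{P_2}$, and the three standardized laws are equal. ∎

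**Proof of Corollary 2.** Choose $x_1<x_0<x_2$ in $\mathfrak X$ and write $x_0=tx_1+(1-t)x_2$. Then $Q_\varepsilon=tQ_{Y|x_1}+(1-t)Q_{Y|x_2}$ is a sum of two geometric quantile functions. By Theorem 2, $Q_{Y|x_1}$ is a constant plus a multiple of $Q_\varepsilon$. Hence $\beta=a+cQ_\varepsilon$, and (1.3) holds with $\xi(x)=(x-x_0)a$ and $s(x)=1+c(x-x_0)$.

If $\varepsilon$ is degenerate, we can take $c=0$. Otherwise $Q_\varepsilon$ is the gradient of a convex function that is not affine. Since $Q_{Y|x}$ is also the gradient of a convex function, $s(x)\ge0$. ∎

**Proof of Lemma 4.** If $\int(1+\|y\|)|h(y)|\,dy<\infty$, call $z\mapsto\int\|z-y\|h(y)\,dy$ the potential of $h$. Dividing it by $\|z\|$ and letting $z\to\infty$ recovers $\int h$. The potential determines $h$: if it vanishes, the positive and negative parts of $h$ have equal mass and equal potentials, and Koltchinskii's theorem applies.

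For $g\in C_c^\infty(\mathbb R^k)$, put
$$Lg=-\{(2\pi)^kc_k\}^{-1}(-\Delta)^{(k+1)/2}g .$$
For odd $k$, this is a differential operator. For even $k$, the function $Lg$ is a positive multiple of $-(-\Delta)^{k/2+1}(\|\cdot\|^{1-k}*g)$. Since $\Delta\|y\|^{-q}=q(q+2-k)\|y\|^{-q-2}$ has a positive coefficient for $q\ge k-1$, we obtain (5.2).

In both cases $(1+\|y\|)Lg$ is integrable. The Fourier transform of $Lg$ is $-\{(2\pi)^kc_k\}^{-1}\|\zeta\|^{k+1}\hat g(\zeta)$, so $\int Lg=0$. By (2.3), Fubini's theorem and Fourier inversion, the potential of $Lg$ is $g$.

Next put $h^\bullet(y)=\|y\|^{-2k-1}h(y^\dagger)$. This operation preserves $\int(1+\|y\|)|h|$. The identity $\|z\|\|y\|\|z^\dagger-y^\dagger\|=\|z-y\|$ shows that if $h$ has potential $g$, then $h^\bullet$ has potential $g^\circ$. For $g\in C_c^\infty$ and $y$ near $0$, (5.2) gives
$$(Lg)^\bullet(y)=a_k\int(1-2\langle y,z\rangle+\|y\|^2\|z\|^2)^{-k-1/2}g(z)\,dz,$$
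so $(Lg)^\bullet$ is smooth on $\mathbb R^k$.

A fixed cutoff function writes any $g\in\mathcal G$ as $g_1+g_2^\circ$, where $g_1$ and $g_2$ are smooth, are supported in a fixed ball, and depend continuously on $g$. Define $Lg=Lg_1+(Lg_2)^\bullet$. This depends continuously on $g$ and has potential $g$. The second identity in (5.1) follows from the first paragraph. The third, and consistency with the earlier definition, follow from uniqueness. ∎

**Proof of Theorem 3.** Write $\psi$, $R$ and $H$ for $\psi_P$, its gradient and its Hessian. Let $g$ be a smooth function such that $v=-H^{-1}\nabla g$ is not identically zero, has a bounded derivative, and tends to zero at infinity. Put $\gamma=-g\circ Q_P$ and $\beta=\nabla\gamma$. Then $\beta\circ R=v$ is not affine, so $\beta$ is nontrivial.

For small $|x|$, the map $T_x=(Q_P+x\beta)\circ R=\mathrm{id}+xv$ is a diffeomorphism of $\mathbb R^k$. The Hessian of $\psi^*+x\gamma$ is therefore nonsingular, and it is positive definite by continuity in $x$. The convex conjugate $\psi_x$ of this function on $B$ satisfies
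$$\psi_x(T_xz)=\psi(z)+x\{\langle R(z),v(z)\rangle+g(z)\},\qquad \partial_x\psi_x=g\circ T_x^{-1}.\tag{7.4}$$
Put $g_x=\psi_x-\psi$. It suffices to check that
$$g_x\in\mathcal G,\qquad g_x^\circ(0)=0,\qquad f_x=f+Lg_x\ge0 .$$
Indeed, $f_x$ is then a probability density by Lemma 4. Its function $\psi$ in (2.1) is $\psi_x$ up to a constant, so its quantile function is $Q_P+x\beta$.

*Parts (a) and (b).* Take $g=-\gamma\circ R$, which is supported in $K=Q_P(\operatorname{supp}\gamma)$. By (7.4), $g_x$ is supported in $K$ and tends to zero in $C^\infty$ as $x\to0$. Continuity of $L$ and (5.1) give
$$\sup_y(1+\|y\|)^{2k+1}|Lg_x(y)|\to0 .$$
This proves (b). For odd $k$, the function $Lg_x$ vanishes outside $K$, and $f$ is bounded away from zero on $K$. This proves (a).

*Part (c): reduction.* All functions below are radial and are written in terms of $r=\|z\|$. A smooth radial $g$ belongs to $\mathcal G$ exactly when $g(r)/r$ is a smooth function of $r^{-2}$ up to $r^{-2}=0$. For such $g$, the last identity in (5.1) gives an asymptotic expansion
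$$Lg(y)\sim\sum_{i\ge0}M_i(g)\|y\|^{-2k-1-2i},\qquad y\to\infty .$$
Scaling and (5.2) give
$$M_i(g(\cdot/\rho))=\rho^{k+2i}M_i(g),\qquad M_0(g)=a_k\int_{\mathbb R^k} g\quad\text{if }g\in C_c^\infty.\tag{7.5}$$
Fix a nonzero smooth radial $\chi\ge0$ supported in $1<r<2$. By (5.2), $M_i(\Delta^j\chi)$ is zero for $i<j$ and nonzero for $i=j$.

The function $f^\bullet\propto\|y\|^{2N}(1+\|y\|^2)^{-k-1/2-N}$ is smooth, and its potential is $\varphi^\circ$, where $\varphi=\varphi_P$. Hence $\varphi\in\mathcal G$. Write $\varphi(r)=rA(r^{-2})$. Then $A(0)=1$, and $A'(0)>0$ by (7.2). So $r^3\varphi''(r)$ is a smooth function of $r^{-2}$ with positive limit $2A'(0)$.

We shall take $g$ equal to $0$ or to $r^{-3}$ for large $r$. The radial component of $v$ is $-g'/\varphi''$, which for large $r$ is $r^{-1}$ times a smooth function of $r^{-2}$. So $v$ tends to zero and has a bounded derivative. By the inverse function theorem in the variable $r^{-2}$, both $T_x(r)/r$ and $T_x^{-1}(r)/r$ are smooth in $(x,r^{-2})$, with value $1$ at $r^{-2}=0$.

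Since $\psi-\varphi$ is constant, (7.4) now shows that $x\mapsto g_x$ is a smooth curve in $\mathcal G$ with $g_x^\circ(0)=0$. It also gives
$$g_x=xg+\tfrac12x^2h_x,\qquad h_x\to h=(g')^2/\varphi''\ \text{ in }\mathcal G\text{ as }x\to0 .$$
Suppose that
$$M_i(g)=0\quad(0\le i<N),\qquad M_0(h)>0.\tag{7.6}$$
The first condition gives $|Lg|\le Cf$. The second says that $L(h^\circ)(0)>0$, and it also rules out $v\equiv0$. By continuity of $L$ and (5.1), $Lh_x>0$ outside a fixed ball for all small $|x|$. On that ball, $Lh_x$ is uniformly bounded and $f$ is bounded away from zero. Hence $f_x=f+xLg+\frac12x^2Lh_x>0$ for small $|x|$. It remains to arrange (7.6).

*Part (c) when $4$ divides $k$.* Here $a_k>0$. The choice $g=\Delta^N\chi$ satisfies (7.6), because $h$ is nonnegative, nonzero and compactly supported.

*Part (c) when $k\equiv2\pmod4$.* Here $a_k<0$ and $k\ge6$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\kappa(r)=r^{-5}\theta(r)^2$, which lies in $\mathcal G$. The function $\kappa-2^{-5}\kappa(\cdot/2)$ is nonnegative, nonzero and compactly supported. By (7.5), $(1-2^{k-5})M_0(\kappa)<0$. Since $k>5$, we get $M_0(\kappa)>0$.

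Put
$$\tilde g(r)=3\int_r^\infty t^{-4}\theta(t/\rho)\,dt,\qquad \tilde h=(\tilde g')^2/\varphi''.$$
As $\rho\to\infty$,
$$\rho^5\tilde h(\rho r)=\frac{9\kappa(r)}{(\rho r)^3\varphi''(\rho r)}\to\frac{9\kappa(r)}{2A'(0)}\quad\text{in }\mathcal G.$$
So we may fix $\rho$ with $M_0(\tilde h)>0$.

Finally, choose linear combinations $\chi_0,\dots,\chi_{N-1}$ of $\chi,\Delta\chi,\dots,\Delta^{N-1}\chi$ with $M_i(\chi_j)=\delta_{ij}$ for $i,j<N$. For large $\ell$, set
$$g=\tilde g-\sum_{j<N}M_j(\tilde g)\,\ell^{-k-2j}\chi_j(\cdot/\ell).$$
By (7.5), the first condition in (7.6) holds. The correction is supported in $\ell<r<2\ell$ and has derivative $O(\ell^{-k-1})$. On that annulus, $\tilde g'=O(\ell^{-4})$ and $1/\varphi''=O(\ell^3)$. Thus $h-\tilde h$ is supported in the annulus and is $O(\ell^{-k-2})$. By (7.5), $M_0(h)=M_0(\tilde h)+O(\ell^{-2})$, which is positive for large $\ell$. This gives (7.6). ∎
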